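# Pointwise Convergence of Spline Density Estimates: A Singular Counterexample in the Plane and Its Critical Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Muminov and Soatov showed that uniform convergence of the cubic spline density estimate forces the sampled distribution to have the limit as its density. We ask whether convergence at every point is enough. Let the mesh have $N=N(n)\to\infty$ steps per side, let $N_1<N_2<\cdots$ be the values of $N(n)$, and let $n/N^d\to\infty$ in dimension $d$. On an interval the answer is yes. On a square it is no: if $N_{k+1}\ge N_k^2$ and $N(n)=O(n^a)$ with $a<1/2$, there is a singular distribution whose bicubic spline estimate almost surely tends to zero at every point. The exponent 2 is exact: if $\limsup \ln N_{k+1}/\ln N_k<2$, a continuous function which is the limit in probability at every point of the square must be the density.

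## Keywords

Spline Density Estimate, Histospline, Singular Distribution, Pointwise Convergence, Uniqueness Theorem

## 1. Introduction

Consider on $[0,1]$ the mesh $x_k=kh$, $0\le k\le N$, where $h=1/N$ and $N\ge3$. Its cells are $I_0=[0,h]$ and $I_j=(jh,(j+1)h]$, $1\le j<N$. For a finite positive measure $\mu$, we call $p_j=N\mu(I_j)$ the density of the cell $I_j$.

**Definition.** $P_N\mu$ is the continuously differentiable quadratic spline on this mesh whose mean over each $I_j$ is $p_j$, with the boundary condition

$$P_N\mu(0)=p_0\qquad\text{or}\qquad P_N\mu(0)=\tfrac{11}{6}p_0-\tfrac76p_1+\tfrac13p_2 \tag{1}$$

and the mirror condition at 1.

Write $P_N\mu(x)=\sum_jp_jw_{N,j}(Nx)$. For a measure on $[0,1]^2$ put

$$P_N\mu(x,y)=\sum_{i,j}p_{ij}\,w_{N,i}(Nx)\,w_{N,j}(Ny),\qquad p_{ij}=N^2\mu(I_i\times I_j).$$

Let $X_1,X_2,\dots$ be independent, with an arbitrary common distribution $\mu$ on $[0,1]^d$, $d=1,2$. Let $\mu_n$ be the empirical measure of the first $n$ observations. We study the estimate $f_n=P_{N(n)}\mu_n$. Throughout, $N(n)$ is nonrandom,

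$$h\to0,\qquad nh^d\to\infty, \tag{2}$$

and $N_1<N_2<\cdots$ are the distinct values of $N(n)$.

For $d=1$, $f_n$ is the derivative $S_N'$ of the cubic spline interpolating the empirical distribution function, taken to be 0 at $x_0$. The conditions (1) are those of Theorems 1 and 2 in [1], and our results hold for both. For $d=2$, $f_n$ is the mixed derivative of the corresponding bicubic spline.

Theorem 4 of Muminov and Soatov [1] states that, for $d=1$ and $\ln n/(nh)\to0$, we have $\sup|f_n-g|\to0$ with probability 1 if and only if $g$ is a continuous density of $\mu$. We examine how far the uniform metric can be removed from the necessity part. Convergence almost everywhere cannot suffice, since it does not detect a singular component. So we consider convergence at every point.

Theorem 1 shows that for $d=1$ convergence in probability to a finite number at every point suffices.

Theorem 2 gives a counterexample for $d=2$ when $N_{k+1}\ge N_k^2$ and $N(n)=O(n^a)$, $a<1/2$. Each $f_n$ has integral 1, yet $f_n$ tends to zero everywhere, including the support of $\mu$.

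Theorem 3 is the matching lower bound. For $d=2$ there is no counterexample with a continuous limit if $\limsup\ln N_{k+1}/\ln N_k<2$. Thus for $N_k=\lfloor 2^{\lambda^k}\rfloor$, $\lambda>1$, with $N(n)=O(n^a)$, $a<1/2$, such a counterexample exists exactly when $\lambda\ge2$. Sequences satisfying neither growth condition are not treated.

The estimate goes back to Boneva, Kendall and Stefanov [2]; see also Lii [3]. For kernel estimates, the converse in the uniform metric is due to Schuster [4]; see also Nadaraya [5].

The closest pointwise results known to us concern orthogonal series. Wronicz [6] found a nontrivial Franklin series with a subsequence of partial sums tending to zero. Gevorkyan [7] and Gevorkyan and Keryan [8] proved uniqueness theorems for spline series along subsequences with bounded ratios. Kozma and Olevskii [9] constructed a nontrivial trigonometric series, with coefficients tending to zero, whose partial sums of orders $n_k$ tend to zero everywhere. They showed that this is impossible for the Fourier series of a measure, and impossible when $n_{k+1}=n_k^{1+o(1)}$, and they asked for the critical exponent. For the interpolating spline a positive measure does give an example, and we find the exponent. This does not answer their trigonometric question.

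Three general devices used below appear in [9]: a product of rapidly oscillating factors, each supported where its own projection is small; localization by Baire's theorem; and the proof that a norm is squared from one level to the next. The planar construction and the exact exponent rest on the geometry of the zeros of the spline.

## 2. Auxiliary Results

The letter $C$ denotes constants which may change from line to line. Put

$$\tau=2-\sqrt3,\qquad \sigma=-\tau,\qquad c=\frac{3-\sqrt3}{2},\qquad \rho=\frac{\sqrt3-1}{2},$$

$$\gamma(r)=1+2\sqrt3\,r(1-r),\qquad \beta(r)=2cr^2-\tau\gamma(r),\qquad \alpha(r)=\beta(1-r)=1-2\sqrt3\,r+6\rho r^2 .$$

For $0\le r\le1$ and $j\ge1$ define

$$w(r)=c\gamma(r),\qquad w(r+j)=c\sigma^{j-1}\alpha(r),\qquad w(r-j)=c\sigma^{j-1}\beta(r). \tag{3}$$

Direct calculation shows that $w\in C^1(\mathbb R)$, $w(1-t)=w(t)$ and $\sum_jw(t-j)=1$. The integral of $w$ over $[j,j+1]$ is 1 for $j=0$ and 0 for the other integers.

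Let $T_N\mu$ be defined like $P_N\mu$, with $w(t-j)$ in place of $w_{N,j}(t)$. Cells outside $[0,1]^d$ have density zero. Write $\langle j\rangle=j$ for $j\ge0$ and $\langle j\rangle=-1-j$ for $j<0$.

### 2.1. Lemma 1

*Let $0\le r\le1/2$. Put $\kappa_j=\langle j\rangle$ if $\alpha(r)\ge0$, and $\kappa_j=|j|$ otherwise. Then*

$$w(r-j)=c\gamma(r)\theta_j\sigma^{\kappa_j},\qquad 0\le\theta_j\le1,\quad\theta_0=1. \tag{4}$$

*Further,*

$$\sum_{\langle j\rangle\ \mathrm{odd}}w(t-j)=-\rho(1-3t^2),\qquad |t|\le1. \tag{5}$$

*If $0\le p_j\le1$ and $u=\sum_jp_jw(\cdot-j)$, then*

$$-\rho\le u\le1+\rho,\qquad u(t)\ge c\gamma(t)\bigl(p_0-1/\sqrt3\bigr)\quad(0\le t\le1). \tag{6}$$

**Proof.** On $[0,1/2]$ we have $-\tau\gamma\le\beta<0$ and $-\tau\gamma\le\alpha\le\gamma$, which gives (4). The sum in (5) is even in $t$, and on $[0,1]$ it equals $c(\beta-\tau\alpha)/(1-\tau^2)=-\rho(1-3t^2)$.

If $\alpha(r)\ge0$, the sum of the negative numbers $w(r-j)$ is given by (5). Otherwise it is $c(\alpha+\beta)/(1-\tau^2)$, and $\alpha+\beta\ge2\beta(1/2)=-\rho$. In both cases it is at least $-\rho$, which gives the first part of (6). The second part follows from (4), symmetry, and $2\tau/(1-\tau^2)=1/\sqrt3$. ∎

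### 2.2. Lemma 2

*Let $\mu$ be a finite positive measure on $[0,1]^d$, of mass 1 in parts 3) and 4).*

1) *$P_N\mu-T_N\mu\to0$ locally uniformly in $(0,1)^d$.*

2) *$P_N\mu$ tends to zero outside the support of $\mu$, and almost everywhere to the density of its absolutely continuous part. If $\mu$ has a continuous density, $P_N\mu$ converges to it uniformly.*

3) *If $f_n(z)$ tends in probability to a number $g(z)$, then $P_{N_k}\mu(z)\to g(z)$.*

4) *If the cell densities of $\mu$ for the mesh $N(n)$ are at most $b_n$, where $b_n\ge1$ and $b_n\ln n/(nh^d)\to0$, then $\sup|f_n-P_{N(n)}\mu|\to0$ with probability 1.*

**Proof.** The spline $w_{N,j}-w(\cdot-j)$ has zero cell means on $[0,N]$. Such splines form a two-dimensional space, spanned by $w(\cdot+1)$ and $w(\cdot-N)$. By (1) and (3), its end values are $O(\tau^j)$ and $O(\tau^{N-j})$. Hence

$$|w_{N,j}(t)-w(t-j)|\le C\bigl(\tau^{t+j}+\tau^{2N-t-j}\bigr).$$

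This proves 1). It also shows that the kernel of $P_N$ is bounded by $CN^d\tau^{N|z-z'|}$. Since $P_N$ reproduces constants, 2) follows by the usual argument for approximate identities.

The variable $f_n(z)$ has mean $P_N\mu(z)$ and is a sum of independent terms bounded by $C/(nh^d)\to0$. If its variance stayed away from zero along a subsequence, Lindeberg's theorem would contradict convergence to a constant. So the variance tends to zero, and 3) follows.

Finally, $\sup|f_n-P_N\mu|$ is at most $C$ times the largest difference between the cell densities of $\mu_n$ and $\mu$. By Bernstein's inequality, this difference exceeds $\varepsilon\in(0,1)$ with probability at most $2N^d\exp(-\varepsilon^2nh^d/(3b_n))$. These bounds are summable, which gives 4). ∎

We introduce some terms for the plane. An *array* is a family $(p_{ij})_{i,j\in\mathbb Z}$ with $0\le p_{ij}\le1$ and $p_{00}=1$. Its spline is

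$$s(x,y)=\sum_{i,j}p_{ij}\,w(x-i)\,w(y-j).$$

The closed cell $Q_{ij}=[i,i+1]\times[j,j+1]$ is *occupied* if $p_{ij}>0$. A *double zero* is a point where $s=0$ and $\nabla s=0$. The derivative $s_{xy}$ is continuous, and the formation of $s$ commutes with the symmetries of the lattice.

### 2.3. Lemma 3

*For every array and every line $\ell$, some occupied cell contains no zero of $s$ lying on $\ell$.*

**Proof.** Suppose the contrary. Then every occupied cell meets $\ell$.

If $\ell$ is a grid line, say $y=0$, then $s(x,0)=c\sum_i(p_{i,0}+p_{i,-1})w(x-i)$. By (6), this is positive on any $[i,i+1]$ whose coefficient exceeds $0.9$ times the supremum of the coefficients. This is a contradiction.

For any other line, define a *link* to be either a cell whose interior meets $\ell$, or a pair of cells which meet $\ell$ only at a common vertex. Choosing one cell from each link gives a path, monotone in both coordinates, in which consecutive cells share a side.

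Rescale $p$ so that the supremum of its sums over links is 1. Take a link with sum greater than $0.9$, an occupied cell of this link, and a zero $z\in\ell$ in that cell. After a lattice symmetry, the cell is $Q_{00}$ and $z=(x,y)\in[0,1/2]^2$.

Call $w(x-i)w(y-j)/(c^2\gamma(x)\gamma(y))$ the weight of $Q_{ij}$. By (4) it equals $\theta\sigma^\kappa$, where $0\le\theta\le1$ and $\kappa$ is the sum of the two exponents. The cells of the chosen link have weight 1; for a pair, $z=0$ and the other cell is $Q_{-1,-1}$. From every other link choose a cell of smallest weight.

Follow the two halves of the resulting path from $Q_{00}$. Each step raises $\kappa$ by one, except for at most two steps which leave it unchanged. These are the step from $i=0$ to $i=-1$ if $\alpha(x)\ge0$, and the step from $j=0$ to $j=-1$ if $\alpha(y)\ge0$.

The two exceptional steps cannot both occur at $\kappa=1$. If they lie on the same half, one of them is its first step and occurs at $\kappa=0$. If they lie on different halves and both occur at $\kappa=1$, then $\ell$ has negative slope and meets $Q_{01}$ and $Q_{10}$. In that case $z$ lies between points of these cells, so $x+y\ge1$. But then $x=1/2$, and $\alpha(1/2)<0$.

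Consequently the moduli of the negative weights on the path sum to at most $1/\sqrt3+\tau+\tau^3<0.87$. Hence $s(z)>0$, a contradiction. ∎

### 2.4. Lemma 4

*Let $(x,y)\in[0,1/2]^2$ be a double zero of the spline of an array. Then:*

1) *$x,y<0.08$, and the cells $Q_{1,0}$ and $Q_{1,-1}$ are occupied;*

2) *every double zero $(x',y')$ with $1\le x'\le2$ has $|y'|>0.37+y$;*

3) *at $(x,y)$ we have $s_{xy}>0$, and all one-sided values of $|s_{xx}|$ and $|s_{yy}|$ are at most $0.348\,s_{xy}$.*

**Proof.** Put

$$u_i(t)=\sum_jp_{ij}w(t-j),\qquad A_k=\sum_{i\ge0}\sigma^iu_{k-1-i},\qquad B_k=\sum_{i\ge0}\sigma^iu_{k+i}.$$

Thus $u_i(t)$ is the mean of $s(\cdot,t)$ over $[i,i+1]$. By (3) and (6),

$$2cA_k(t)=s(k,t)-\frac{s_x(k,t)}{2\sqrt3},\qquad 2cB_k(t)=s(k,t)+\frac{s_x(k,t)}{2\sqrt3},\qquad -\frac1{2c}\le A_k,B_k\le\frac1c. \tag{7}$$

On $[0,1]$ we have $s(\cdot,y)=K(\cdot-x)^2$. With $\omega(x)=(1-x)(1-cx)$, this gives

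$$u_0(y)=K\bigl(\tfrac13-x+x^2\bigr),\qquad 2c^2B_1(y)=K\omega(x). \tag{8}$$

By (6), $u_0(y)\ge\tau\gamma(y)$, so $K>0$. Since $2c^2=3\tau$,

$$\tau B_1(y)-u_0(y)=\tfrac13Kx\bigl(2-c-(3-c)x\bigr)\ge0. \tag{9}$$

Therefore $\gamma(y)\le1/c$, so that $y<1/4$ and $\alpha(y)>0$.

1) For $i\ge0$, let $p^*_{ij}=1$ if $i+\langle j\rangle$ is odd or $i=j=0$, and let $p^*_{ij}=0$ otherwise. Stars denote quantities formed from $p^*$. For $|t|\le1$, formula (5) gives

$$u_1^*(t)=1+\rho(1-3t^2),\qquad B_1^*(t)=\frac1c-\frac32t^2,\qquad u_0^*(t)\le\tau+6\rho|t|-3\rho t^2, \tag{10}$$

with equality in the last relation for $t\ge0$. Set

$$\Theta=c\sum_{i\ge0}\sum_j\tau^{i-1+\langle j\rangle}|p_{ij}-p^*_{ij}|.$$

The coefficient of $p_{ij}$ in $B_1(y)-u_0(y)/\tau$ has sign $(-1)^{i-1+\langle j\rangle}$. Its modulus is at least $c\alpha(y)\tau^{i-1+\langle j\rangle}$, because $-\beta(y)-\tau\alpha(y)=2\sqrt3\,\tau y(2-3y)\ge0$. Hence (9) and (10) yield

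$$\alpha(y)\Theta\le B_1^*(y)-\frac{u_0^*(y)}{\tau}=\frac1{\sqrt3}-3(1+\sqrt3)y+\frac{3\sqrt3}{2}y^2 .$$

The right side is negative on $[0.08,0.5]$. So $y<0.08$, and by symmetry $x<0.08$. Using $\alpha(y)\ge1-2\sqrt3\,y$, we also obtain

$$\Theta\le1/\sqrt3-6y. \tag{11}$$

In particular $\Theta<c$, so $p_{1,0}$ and $p_{1,-1}$ are positive.

2) Suppose that $r=|y'|\le0.37+y$. Then $r<1/2$. By (4), at the argument $y'$,

$$|u_1-u_1^*|\le\gamma(r)\Theta,\qquad |B_1-B_1^*|+\tau|u_0-u_0^*|\le\gamma(r)\Theta .$$

The first bound gives $u_1(y')\ge1+\rho/4-\gamma(1/2)/\sqrt3>0$. Since $A_1=u_0-\tau A_0$, the second bound together with (7), (10) and (11) gives

$$B_1(y')-\tau A_1(y')\ge1-\tau^2-\frac{\tau^2}{2c}-(2+6\rho\tau)r+\Bigl(\frac12+3\rho\tau\Bigr)r^2+6y .$$

The right side exceeds $0.87-2.59r+0.79r^2+6y$. This is positive, because $0.87-2.59r+0.79r^2$ is positive on $[0,0.37]$ and has slope at least $-2.59$.

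On the other hand, $s(\cdot,y')=K'(\cdot-x')^2$ on $[1,2]$, where $K'>0$ because $u_1(y')>0$. By (7),

$$2c\bigl(B_1(y')-\tau A_1(y')\bigr)=(1-\tau)K'(x'-1)(x'-2)\le0,$$

a contradiction.

3) For a function $u$ of one variable, put $D_xu=\alpha(x)u'(x)-\alpha'(x)u(x)$. Then

$$D_x\alpha=0,\qquad D_x\gamma=4\sqrt3\,\omega(x),\qquad D_x\beta=-4\sqrt3\,\tau\omega(x)+4cx(1-\sqrt3\,x).$$

Hence $D_xw(\cdot-i)=0$ for $i<0$. Since $x<0.08$, for $i\ge0$ it equals $4\sqrt3\,c\,\omega(x)\theta_i\sigma^i$ with $\theta_0=1$ and $0\le\theta_i\le1$.

Apply $D_x$ to $s$ in the first variable and $D_y$ in the second. At the double zero we get

$$\alpha(x)\alpha(y)s_{xy}\ge48c^2\omega(x)\omega(y)\Bigl(1-\frac{2\tau}{(1-\tau^2)^2}\Bigr)>7.29\,\omega(x)\omega(y).$$

On $[0,0.08]$ we have $1\ge\omega(t)^2\ge(1-(1+c)t)^2\ge\alpha(t)>0$. Thus $s_{xy}>7.29/\omega(x)$.

By (7) and (8), $s_{xx}=2K\le4c/\omega(x)$ on $[0,1]$. If $x=0$, then on $[-1,0]$ we have $s(t,y)=2c^2A_{-1}(y)t^2$, so the same bound holds for $|s_{xx}|$ from the left. Since $4c/7.29<0.348$, the bound for $s_{xx}$ follows. The bound for $s_{yy}$ is symmetric. ∎

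### 2.5. Lemma 5

*Let $\psi(x,y)=xy+\psi_1(x)+\psi_2(y)$, where $\psi_1'$ and $\psi_2'$ are Lipschitz with constant $0.348$. For every array, some occupied cell contains no double zero of $s$ at which $\psi=0$.*

**Proof.** Suppose the contrary. The class of functions $\pm\psi$ is invariant under the symmetries of $Q_{00}$. So we may assume that there is a double zero $z\in[0,1/2]^2$ with $\psi(z)=0$.

Apply parts 1) and 2) of Lemma 4 to the array and to its transpose. We find that $\psi$ vanishes at points $z+v$, $z+v'$, $z+v''$ of $Q_{1,0}$, $Q_{1,-1}$, $Q_{-1,1}$, where

$$v=(a,b),\qquad v'=(a',-b'),\qquad v''=(-b'',a''),$$

with $a,a',a''\in(0.92,2]$ and $b,b',b''\in(0.37,1.08)$.

Let $H(u)=-\nabla\psi(z)\cdot u$ and $G(u)=H(u)-2(u_1+u_2)$. Both functions are linear. By Taylor's formula, $|H(u)-u_1u_2|\le0.174|u|^2$ for $u=v,v',v''$. Since $t>0.174(1+t^2)$ on $[0.185,1.18]$,

$$0<H(v)<2ab,\qquad H(v')<0,\qquad H(v'')<0 .$$

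Moreover, $G$ is negative at all three vectors. For $v$ this follows from $ab<a+b$. For $v'$ it is clear if $a'\ge b'$. Otherwise $a',b'\in(0.92,1.08)$, so $H(v')<-0.44$ while $2(a'-b')>-0.32$. The vector $v''$ is treated in the same way.

The vectors $v'$ and $v''$ lie on opposite sides of the line $\mathbb Rv$. Hence $v''+qv'=\xi v$ for some $q>0$ and some real $\xi$. Applying $H$ gives $\xi<0$, and applying $G$ gives $\xi>0$. ∎

We need one more notion. For cells of the same mesh, let $p_Q$ be the density of $Q$ and let $|Q-Q'|$ be the $\ell^1$ distance between their indices. A cell $Q$ with $p_Q>0$ is an *$\eta$-peak* if $p_{Q'}\le p_Qe^{\eta|Q-Q'|}$ for all $Q'$. If $p_q>0$, then a cell $\hat q$ maximizing $p_Qe^{-\eta|Q-q|}$ over $Q$ is an $\eta$-peak, and

$$p_{\hat q}\ge p_q\,e^{\eta|\hat q-q|}. \tag{12}$$

## 3. Main Results and Proofs

On the interval, the necessity part of [1, Theorem 4] requires neither uniform convergence nor continuity of the limit.

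### 3.1. Theorem 1

*Let $d=1$ and let (2) hold. If $f_n(x)$ converges in probability to a finite number $g(x)$ for every $x\in[0,1]$, then $\mu$ is absolutely continuous with density $g$.*

**Proof.** By Lemma 2, $P_{N_k}\mu\to g$ everywhere, and $g$ is the density of the absolutely continuous part of $\mu$.

Suppose that the singular part charges $(0,1)$. Then there are a constant $B$ and a compact Lebesgue-null set $E\subset(0,1)$ such that $\mu(E)>0$ and $|T_{N_k}\mu|\le B$ on $E$ for all $k$.

Choose $\eta>0$ with $2\sum_{l\ \mathrm{odd}}\tau^le^{\eta(l+1)}<0.6$, the sum being over positive $l$. By (4) and symmetry, $T_N\mu\ge0.4c\,p_i\ge p_i/4$ on an $\eta$-peak $I_i$. So for $N=N_k$, a peak which meets $E$ has density at most $4B$. By (12), every cell satisfies

$$p_j\le4B+\sum_{i:\,I_i\cap E=\emptyset}e^{-\eta|i-j|}p_i .$$

Multiply by $h$ and sum over the cells meeting $E$. This gives

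$$\mu(E)\le4B\,\bigl|\{x:\operatorname{dist}(x,E)\le h\}\bigr|+C\int_{[0,1]\setminus E}e^{-\eta N\operatorname{dist}(x,E)}\,d\mu(x).$$

Both terms tend to zero, a contradiction.

Finally, (1) gives $P_N\mu(0)=N\bigl(w_{N,0}(0)\mu(\{0\})+o(1)\bigr)$, where $w_{N,0}(0)\ge1$. So there is no atom at 0, and likewise none at 1. ∎

The next theorem shows that this fails in the plane.

### 3.2. Theorem 2

*Let $d=2$ and $N(n)\to\infty$. Suppose that $N_{k+1}\ge N_k^2$ for all large $k$, and that $N(n)=O(n^a)$ for some $a<1/2$. Then for every $\varepsilon\in(0,1)$ there is a singular distribution $\mu$ on $[0,1]^2$, giving mass at most $Cr^{2-\varepsilon}$ to every disc of radius $r$, such that with probability 1*

$$f_n(z)\to0\quad\text{for all }z\in[0,1]^2 .$$

**Proof.** Decreasing $\varepsilon$, we may assume that $(2+\varepsilon)a<1$.

*A periodic pattern.* Let $p^0_{jl}=2$ if $j+l\equiv0$ or $1\pmod4$, and $p^0_{jl}=0$ otherwise. With $\mathrm i=\sqrt{-1}$, this means $p^0_{jl}=1+\operatorname{Re}\bigl((1-\mathrm i)\mathrm i^{j+l}\bigr)$. Put $s_0(x,y)=\sum p^0_{jl}w(x-j)w(y-l)$.

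By (3), $\sum_j\mathrm i^jw(k-j)=\frac34(1-\mathrm i)\mathrm i^k$ for integers $k$. Therefore

$$s_0(j,l)=1+\tfrac98\operatorname{Re}\bigl((1-\mathrm i)\mathrm i^{j+l-1}\bigr).$$

This equals $17/8$ for $j+l\equiv1,2$ and $-1/8$ for $j+l\equiv0,3$. So $s_0$ takes both signs in every cell with $p^0_{jl}=2$.

Each of these cells contains in its interior a closed parallelogram on two opposite sides of which $s_0$ has opposite signs. Choose the parallelograms with period 4 in both variables. Let $0\le\zeta\le1$ be a Lipschitz function with the same periods, equal to 1 on the parallelograms and to 0 near the grid lines.

Every segment joining the two sides contains a zero of the Lipschitz function $s_0$. Hence, for $0<\delta\le1$, the integral of $\zeta\,(\delta-|s_0|)_+$ over such a cell is at least $\delta^2/C$. Multiplying by a suitable constant on each cell, we obtain a periodic function $\varphi_\delta\ge0$ with

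$$\int_{Q_{jl}}\varphi_\delta=p^0_{jl},\qquad \varphi_\delta\le\frac{C_0}{\delta},\qquad \operatorname{Lip}\varphi_\delta\le\frac{C_0}{\delta^2},\qquad |s_0|\le\delta\ \text{ on }\operatorname{supp}\varphi_\delta, \tag{13}$$

where $C_0\ge1$. Its support misses the grid lines, and its mean over a period is 1.

Consequently, if $u$ is Lipschitz and vanishes outside a square $Q$ of side at least $1/L$, then

$$\Bigl|\int u(z)\bigl(\varphi_\delta(Lz)-1\bigr)\,dz\Bigr|\le\frac{C|Q|\operatorname{Lip}u}{L}, \tag{14}$$

with $C$ independent of $\delta$.

*The measure.* Put $L_j=N_{k_0+j}$ for a large $k_0$, so that $L_j\ge L_0^{2^j}$. Fix a Lipschitz probability density $\chi_0$ supported in $[1/4,3/4]^2$, and let $m_0=\max\chi_0$. Define

$$\delta_j=\frac1{jm_{j-1}},\qquad m_j=C_0\,j\,m_{j-1}^2,\qquad \chi_j(z)=\chi_{j-1}(z)\,\varphi_{\delta_j}(L_jz).$$

By (13), $\chi_j\le m_j$, and $\Lambda_j=\operatorname{Lip}\chi_j$ satisfies $\Lambda_j/m_j\le\Lambda_{j-1}/m_{j-1}+L_j/\delta_j$. Hence, for a constant $A$ independent of $k_0$,

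$$m_j\le e^{A2^j},\qquad \Lambda_j\le L_je^{A2^j},\qquad \varepsilon_j:=\frac{\Lambda_{j-1}}{L_j}\le\Bigl(\frac{e^A}{L_0}\Bigr)^{2^{j-1}} .$$

By (14), $\bigl|\int\chi_j-\int\chi_{j-1}\bigr|\le C\varepsilon_j$. Take $k_0$ so large that $\sum\varepsilon_j<\infty$, that $1/2\le\int\chi_j\le2$, and that $m_{j+1}\le L_j^\varepsilon$ for all $j$. Let $\nu$ be a weak limit point of the measures $\chi_j\,dz$, and let $\mu$ be $\nu$ normalized to mass 1. The support of $\nu$ lies in the support of every $\chi_j$.

*The mean of the estimate.* Let $Q$ be a cell of the mesh $L_j$. For $l\ge j$, the function $\chi_l$ vanishes near $\partial Q$. So $\nu(\partial Q)=0$, and (14) applies to $\chi_l1_Q$. Together with (13), this gives

$$L_j^2\,\nu(Q)=p^0_Q\,\chi_{j-1}(z_Q)+O\Bigl(\sum_{l>j}\varepsilon_l\Bigr) \tag{15}$$

for some $z_Q$ in the closure of $Q$. By the exponential decay of $w$, uniformly in $z$,

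$$T_{L_j}\nu(z)=\chi_{j-1}(z)\,s_0(L_jz)+O\Bigl(\sum_{l\ge j}\varepsilon_l\Bigr).$$

On the support of $\nu$, the first term has modulus at most $m_{j-1}\delta_j=1/j$. By parts 1) and 2) of Lemma 2, $P_{N_k}\mu\to0$ both on and off the support, and $\mu$ is singular.

*The random part.* By (15), the cell densities of $\mu$ for the mesh $L_j$ are at most $Cm_j\le CL_{j-1}^\varepsilon$. This gives the bound for discs of radius $r\in[1/L_j,1/L_{j-1}]$, and hence for all discs. It also allows $b_n=CN(n)^\varepsilon$ in part 4) of Lemma 2, since $(2+\varepsilon)a<1$. Thus $\sup|f_n-P_{N(n)}\mu|\to0$ with probability 1. ∎

The uniform metric does exclude such examples. If $f_n\to g$ uniformly with probability 1, then $\int g=1$, so by Lemma 2 the singular part of $\mu$ vanishes.

We now show that the exponent 2 in Theorem 2 cannot be lowered.

### 3.3. Theorem 3

*Let $d=2$, let (2) hold, and suppose that*

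$$\limsup_{k\to\infty}\frac{\ln N_{k+1}}{\ln N_k}<2 .$$

*Let $g$ be continuous on $[0,1]^2$. Then $f_n(z)\to g(z)$ in probability for every $z\in[0,1]^2$ if and only if $g$ is the density of $\mu$. If also $\ln n/(nh^2)\to0$, these conditions are equivalent to $\sup|f_n-g|\to0$ with probability 1.*

**Proof.** *Sufficiency.* If $g$ is the density, then $P_N\mu\to g$ uniformly and the variance of $f_n(z)$ is $O(1/(nh^2))$. Under the additional condition, part 4) of Lemma 2 gives uniform convergence with probability 1.

*Necessity.* By Lemma 2, $\mu=g\,dz+\nu$, where $\nu\ge0$ is singular and $P_{N_k}\nu\to0$ everywhere. From now on, cell densities refer to $\nu$. "Level $k$" means the mesh with step $h_k=1/N_k$, whose densities are at most $N_k^2$.

Choose $\lambda'>1$ close to 1, and pass to the subsequence in which each $N$ is followed by the first value not less than $N^{\lambda'}$. We may then assume that

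$$1<\lambda'\le\lambda_k:=\frac{\ln N_{k+1}}{\ln N_k}\le\lambda''<2 .$$

Put $R_k=N_{k+1}/N_k$. Then $R_k\ge N_k^{\lambda'-1}$, which grows faster than any power of $\ln N_{k+1}$.

Let $Z$ be the support of $\nu$. In Steps 1–5 we suppose that $Z$ meets $(0,1)^2$ and derive a contradiction. By Baire's theorem and Lemma 2, there is an open disc $U\subset(0,1)^2$, centered at a point of $Z$, such that

$$|T_{N_k}\nu|\le1\quad\text{on }Z\cap U\text{ for all large }k. \tag{16}$$

We use only large levels. The peaks constructed in Steps 3–5 will stay in a compact subset of $U$.

**Step 1. Two properties of peaks.** For a peak $Q$ of level $k$, let $s_Q$ be $T_{N_k}\nu/p_Q$, written in the translated and dilated coordinates in which $Q$ is the unit cell. For $\eta$-peaks with $\eta\le1$, the second derivatives of $s_Q$ are uniformly bounded on bounded sets, because $e\tau<1$. Every sequence of $\eta_m$-peaks with $\eta_m\to0$ has a subsequence along which the normalized densities converge to an array. The polynomial pieces of $s_Q$ then converge to those of its spline.

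There is an $\eta\in(0,1)$ such that every $\eta$-peak $Q$ with $p_Q\ge1/\eta$, whose $(h_k/\eta)$-neighborhood lies in $U$, has the following properties.

(A) Three points of $Z$ within distance $h_k/\eta$ of $Q$ span a triangle of area at least $\eta h_k^2$.

(B) For $0<\delta<1/2$, the set $\{z\in Q_{00}:|s_Q(z)|\le\delta\}$ has area at most $C\delta\ln(1/\delta)$.

Indeed, suppose that (A) fails along a sequence with $\eta\to0$. Pass to a limit array and to a local Hausdorff limit of the rescaled sets $Z$. The limit set lies in a line and meets every occupied cell. By (16), the limit spline vanishes on it. This contradicts Lemma 3.

For (B), note that the restrictions to $Q_{00}$ of the splines of arrays form a compact family of polynomials. By part 3) of Lemma 4 and symmetry, each of their zeros in $Q_{00}$ is a regular point or a nondegenerate saddle. Use the implicit function theorem and the Morse lemma with parameters. Near such a zero, all nearby polynomials take the form $u$ or $uv+\mathrm{const}$ in coordinates $(u,v)$ of bounded distortion. Both forms satisfy the area bound on bounded sets, uniformly in the constant. By compactness, (B) holds in a neighborhood of the whole family, and hence for small $\eta$.

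Fix this $\eta$.

**Step 2. The gradient is small near a finer peak.** Let $Q$ be an $\eta$-peak of level $k$ and density $M$, and write $R=R_k$. Let $q$ be an $\eta$-peak of level $k+1$, of density at least $1/\eta$, at distance $O(h_k)$ from $Q$.

In the coordinates of $Q$, the triangle given by (A) for $q$ has sides at most $C/R$ and area at least $\eta/R^2$. By (16) and Taylor's formula along two of its sides, at its vertices

$$|s_Q|\le\frac1M,\qquad |\nabla s_Q|\le C\Bigl(\frac RM+\frac1R\Bigr). \tag{17}$$

**Step 3. Growth of the density.** If $M$ and $k$ are large, there is an $\eta$-peak $Q'$ of level $k+1$, at distance $o(h_k)$ from $Q$, with

$$p_{Q'}\ge\frac{M\min(M,R^2)}{\ln^4M}. \tag{18}$$

Call a cell $q$ of level $k+1$ *heavy* if it meets $Q$ and $p_q\ge M/18$. The cells meeting $Q$ have total area at most $9|Q|$, so the heavy ones carry mass at least $\nu(Q)/2$. By (12), the peak $\hat q$ of a heavy cell lies within $Ch_{k+1}\ln N_{k+1}=o(h_k)$ of $Q$.

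If some $p_{\hat q}\ge M^2$, we are done. Otherwise $|\hat q-q|\le C\ln M$ for every heavy $q$. Apply (17) to $\hat q$ and use Taylor's formula. On the block of $3\times3$ cells centered at $q$ we get

$$|s_Q|\le\delta:=\frac{C\ln^2M}{\min(M,R^2)} .$$

Here $1/M\le\delta<1/2$, since $R^2\ge M^{\lambda'-1}$.

Each block meets $Q$ in area at least $h_{k+1}^2$, and almost every point lies in at most nine blocks. By (B), the heavy cells have total area at most $C\delta\ln M\,|Q|$. So one of them has density at least $M/(C\delta\ln M)$, and its peak satisfies (18).

**Step 4. The densities become almost as large as possible.** Since $\nu$ is singular, the largest density of a cell meeting a fixed small disc about the center of $U$ tends to infinity with the level. By (12), there is an $\eta$-peak of large level and large density near that center.

Iterating Step 3 gives $\eta$-peaks at all later levels, with densities $M_k\to\infty$. They remain in a compact subset of $U$, because the tails of $\sum h_k$ are small. For $t_k=\ln M_k/\ln N_k>0$, inequality (18) gives

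$$\lambda_kt_{k+1}\ge t_k+(1-o(1))\min(t_k,\,2\lambda_k-2).$$

Fix $t$ with $2\lambda''-2<t<2$. This is where the hypothesis $\lambda''<2$ is used. Put $t_k'=\min(t_k,t)$. Then $\min(t_k,2\lambda_k-2)\ge(2/t)(\lambda_k-1)t_k'$. As $2/t>1$, it follows that $t_{k+1}\ge(1+\varepsilon)t_k'$ for some fixed $\varepsilon>0$ and all large $k$. Therefore

$$M_k\ge N_k^t\ \text{ for all large }k,\qquad\text{and}\qquad R_k^2/N_k^t\to0 . \tag{19}$$

**Step 5. Three consecutive levels.** By (12) and (19), for each large $k$ there is a $(1/\ln N_k)$-peak $Q$ of level $k$ and density $M\ge N_k^t$. It lies within $2\ln^2N_k$ cells of the peak from Step 4.

Apply (18) to $Q$, and then (12) once more. We obtain a $(1/\ln N_{k+1})$-peak $Q'$ of level $k+1$, at distance $o(h_k)$ from $Q$, with

$$p_{Q'}\ge\frac{N_k^tR_k^2}{(2\ln N_k)^4}\ge N_{k+1}^t .$$

Along a subsequence, $s_Q\to s$ and $s_{Q'}\to\tilde s$, where $s$ and $\tilde s$ are splines of arrays.

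Let $z_k$ be a vertex of the triangle given by (A) for $Q'$. We may assume that its coordinates relative to $Q$ converge to a point $z^*\in Q_{00}$. By (17), $z^*$ is a double zero of $s$.

Let $\Psi_k$ be $R_k^2\,T_{N_k}\nu/M$, written in the coordinates of $Q'$. By (16) and (19), $\Psi_k\to0$ uniformly on the image of $Z\cap U$. The point $z_k$ has bounded coordinates relative to $Q'$, and by (17) the gradient of $\Psi_k$ there is bounded. The second derivatives of $\Psi_k$ equal those of $s_Q$ at the corresponding points. So a subsequence of $\Psi_k$ converges locally in $C^1$ to a function $\Psi$.

Bounded sets in the coordinates of $Q'$ shrink to $z^*$ in the coordinates of $Q$. By part 3) of Lemma 4 and symmetry, almost everywhere

$$\Psi_{xy}=s_{xy}(z^*)\ne0,\qquad |\Psi_{xx}|,\,|\Psi_{yy}|\le0.348\,|s_{xy}(z^*)| .$$

Thus $\psi=\Psi/s_{xy}(z^*)$ has the form required in Lemma 5.

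Now take any occupied cell of the array of $\tilde s$. The corresponding cell of level $k+1$ has density tending to infinity, and it meets a cell of level $k+2$ with the same property. By (12), an $\eta$-peak of level $k+2$ and of large density lies within distance $o(h_{k+1})$ of it.

Apply Step 2 to $Q'$ and this peak. It gives a point of $Z\cap U$, within $o(h_{k+1})$ of the cell, at which $s_{Q'}$ and $\nabla s_{Q'}$ tend to zero. At this point $\Psi_k$ also tends to zero. In the limit, every occupied cell contains a double zero of $\tilde s$ at which $\psi=0$. This contradicts Lemma 5.

**Step 6. The boundary.** We have shown that $\nu$ is concentrated on the boundary of the square. Let $\nu_0$ be its restriction to the open bottom side, regarded as a measure on $(0,1)$. For $0<x<1$, Lemma 2 gives

$$P_N\nu(x,0)=N\,w_{N,0}(0)\,P_N\nu_0(x)+o(1).$$

Hence $P_{N_k}\nu_0\to0$ on $(0,1)$, and the proof of Theorem 1 gives $\nu_0=0$. The other sides are treated in the same way.

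Only the corners remain. An atom at a corner would make $P_N\nu$ grow like $N^2$ there. So $\nu=0$, and $g$ is the density of $\mu$. ∎
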